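# Unrolled multi-objective bi-level optimization is universal unless the problem is quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract** L2O-gMOBA, introduced by Yang, Yao, Yin, Zeng and Zhang, is a neural network obtained by unrolling a single-loop method for Multi-Objective Bi-Level Optimization (MOBLO). Each layer learns only one step size and one vector of objective weights, and neither depends on the input. We determine what such a network can express. Under a nondegeneracy condition at a single Pareto stationary point, the networks with positive step sizes approximate every measurable map on the basin of that point, in probability, if and only if the problem is not quadratic. We also give rates. If the lower-level variable has dimension at least $d/2+1$, every $C^r$ map of $d$ variables is approximated uniformly within $\varepsilon$ by $O(\varepsilon^{-d/r})$ layers. This order is optimal when the parameters depend continuously on the target. Step sizes bounded independently of $\varepsilon$ suffice at the cost of one logarithmic factor.

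**Keywords** multi-objective, bi-level optimization, learning to optimize, universal approximation, approximation rate

## 1 Introduction

This paper concerns learned solvers for the MOBLO problem

$$
\min_{x\in\mathbb R^{n_1}}\ (\varphi_1(x),\dots,\varphi_m(x)),\qquad \varphi_i(x)=F_i(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^{n_2}}f(x,y).\tag{1}
$$

Here $m\ge2$, the upper-level objectives $F_i$ and the lower-level objective $f$ are of class $C^\infty$, and $f(x,\cdot)$ is $\mu$-strongly convex.

Yang et al. [23] solve (1) by a single-loop method called gMOBA. At every iteration it solves a convex subproblem, whose multipliers weight the objectives according to the current iterate. They run the method from many random initial points in order to represent the Pareto front. To accelerate these runs they unroll it into a network, L2O-gMOBA, which is trained for one fixed problem and used as a warm start. In the network, the multipliers are replaced by learned constants.

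All initial points therefore receive the same weights and the same step sizes. Each layer is a step for one weighted sum of the objectives, so one might expect a deep network to send all inputs towards a single Pareto point. This leads to the following question.

*Which maps from the initial point to the final iterate can be learned when only the step sizes and the objective weights are trained?*

### 1.1 Main Contributions

We work under a condition on the linearization at one Pareto stationary point (Assumption 2.1). Proposition 2.3 gives generic conditions that imply it when the upper-level step size is small.

- **A dichotomy.** L2O-gMOBA with positive step sizes is a universal approximator if and only if (1) is not quadratic (Theorem 3.7). The same proof applies to unrolled weighted-sum gradient descent.

- **Coverage of the Pareto set.** Suppose that the basin is the whole space and the initial point is Gaussian. On a non-quadratic problem, the network can imitate gMOBA and can approximate any distribution on a bounded Pareto set. On a quadratic problem, its outputs can approach that set only if their variance tends to zero (Corollary 3.8). All the test problems of [23] are quadratic.

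- **The optimal depth.** For $C^r$ targets in $d\le 2n_2-2$ variables, $O(\varepsilon^{-d/r})$ layers give uniform accuracy $\varepsilon$, and no continuous choice of parameters does better (Theorem 4.3).

These results concern expressive power. We make no claim about whether training finds the parameters that we construct.

### 1.2 Related Work

**Multi-Objective Bi-Level Optimization (MOBLO).** The iteration in [23] extends the single-objective scheme of Dagréou et al. [8]. Complexity bounds for Pareto stationarity in MOBLO are given in [19]. The theory in [23] covers gMOBA, while the unrolled network is studied there by experiments.

**Learning to Optimize (L2O).** Brauer et al. [4] describe the estimators obtained by unrolling gradient descent for a linear model. Finn and Levine [11] and Welper [22] prove universality theorems for gradient descent in which the model is constructed for the purpose. In our setting the objectives are given and cannot be modified.

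**Approximation by Control Systems.** A few vector fields with signed controls can steer arbitrary finite sets of points [1, 7]. Agrachev and Sarychev [1] also approximate diffeomorphisms when the generated Lie algebra is suitably dense, and they verify this for particular systems. For affine-invariant control families, nonlinearity characterizes universal interpolation [5]. Duan and Cai [10] show that all affine fields together with ReLU are universal. The sharpest criterion that we know is in [21]: under full affine control, one additional field gives universality exactly when it is nonprojective and has nonconstant divergence. That paper leaves the required number of switches open. The time needed to approximate a map by flows is studied in [6].

In L2O-gMOBA no affine control is supplied. There may be only two vector fields, both are prescribed, and their coefficients are positive. We show that long discrete steps produce the missing affine maps at small scales. To our knowledge, neither a characterization nor a depth rate was known in this setting. With bounded step sizes, our parameter count has the order that Yarotsky [24] obtained for fully trainable ReLU networks.

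Several tools are borrowed. These are the Koenigs and Poincaré limits [18], the commutator construction of Ben-Or and Cleve [3], approximation by shears [2, 12], the collapsing of grid cells [16], the register model of Kidger and Lyons [14], and the lower-bound argument of DeVore, Howard and Micchelli [9]. The form of the dichotomy is analogous to the theorem of Leshno et al. [15] on non-polynomial activations.

## 2 Preliminaries

Fix base step sizes $\alpha,\beta,\eta>0$. Let $z=(x,y,v)\in\mathbb R^N$, where $N=n_1+2n_2\ge3$, and put

$$
G_i(z)=\Big(\alpha\big(\nabla_xF_i-\nabla^2_{xy}f\,v\big),\ \ \beta\,\nabla_yf,\ \ \eta\big(\nabla^2_{yy}f\,v-\nabla_yF_i\big)\Big),\qquad G_\lambda=\sum_{i=1}^m\lambda_iG_i .
$$

Let $\Delta^\circ=\{\lambda\in\mathbb R^m:\lambda>0,\ \sum_i\lambda_i=1\}$ be the range of the softmax. A *layer* is a map

$$
T_{\gamma,\lambda}(z)=z-\gamma G_\lambda(z),\qquad \gamma>0,\quad \lambda\in\Delta^\circ.\tag{2}
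$$

This is the layer of [23, Section 4.1], with the sum in its $v$-update taken over the $m$ objectives. The vectors $v_1,\dots,v_m$ of that paper then obey the same recursion. We start them at a common value and write $v$ for all of them.

A *network* is a finite composition of layers, and its *steps* are the numbers $\gamma$. A *smooth family* of networks has fixed depth and parameters that depend smoothly on an index.

**Assumption 2.1.** There are $\bar\lambda\in\Delta^\circ$ and a zero $\bar z=(\bar x,\bar y,\bar v)$ of $G:=G_{\bar\lambda}$ such that

$$
A=DG(\bar z),\qquad b=(G_1-G_2)(\bar z),\qquad B=D(G_1-G_2)(\bar z)
$$

have the following properties.

(a) $A$ has $N$ distinct positive eigenvalues $a_1,\dots,a_N$.

(b) In an eigenbasis of $A$, all entries of $b$ and all off-diagonal entries of $B$ are nonzero.

The *basin* $\mathcal B$ is the open set of points whose trajectories under $\dot z=-G(z)$ converge to $\bar z$.

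**Definition 2.2.** Problem (1) is *quadratic* if every $F_i$ is a polynomial of degree at most two and $\nabla_yf$ is affine.

This holds if and only if every $G_i$ is affine, as one sees from the formula for $G_i$ and its restriction to $v=0$.

We next show when Assumption 2.1 holds. Given $\bar\lambda$, write $\varphi=\sum_i\bar\lambda_i\varphi_i$, and let $v^*(x)$ make the third block of $G(x,y^*(x),\cdot)$ vanish. The first block of $G(x,y^*(x),v^*(x))$ is then $\alpha\nabla\varphi(x)$.

**Proposition 2.3.** *Let $\bar x$ be a stationary point of $\varphi$ at which $\nabla^2\varphi$ has distinct positive eigenvalues, and put $\bar z=(\bar x,y^*(\bar x),v^*(\bar x))$. Write $f_{yy},f_{xy}$ for the second derivatives at $(\bar x,\bar y)$. Suppose that $\beta f_{yy}$ and $\eta f_{yy}$ together have $2n_2$ distinct eigenvalues, and that no eigenvector of $f_{yy}$ lies in $\ker f_{xy}$. For every sufficiently small $\alpha>0$, the following statements hold.*

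*(i) Assumption 2.1(a) is satisfied.*

*(ii) Assumption 2.1(b) is satisfied unless the gradient or the Hessian of $F_1-F_2$ at $(\bar x,\bar y)$ lies in a finite union of hyperplanes, which depend only on $A,\alpha,\eta$.*

*(iii) Suppose also that the $\nabla F_i$ are bounded and Lipschitz, that $\nabla f$ and $\nabla^2f$ are Lipschitz, and that $\varphi$ is coercive with no other stationary point. Then $\mathcal B=\mathbb R^N$.*

One can change $F_1-F_2$ freely while keeping $\sum_i\bar\lambda_iF_i$, and hence $A$, fixed. The exception in (ii) is therefore removed by an arbitrarily small perturbation.

*Proof.* (i) Separate $x$ from $(y,v)$ and write

$$
A=\begin{pmatrix}\alpha A_{11}&\alpha A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad A_{22}=\begin{pmatrix}\beta f_{yy}&0\\ *&\eta f_{yy}\end{pmatrix}.
$$

The $2n_2$ simple positive eigenvalues of $A_{22}$ persist for small $\alpha$. For the others, use

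$$
\det(A-\alpha tI)=\alpha^{n_1}\det(A_{22}-\alpha tI)\,\det\big(A_{11}-tI-A_{12}(A_{22}-\alpha tI)^{-1}A_{21}\big).
$$

Implicit differentiation gives $A_{11}-A_{12}A_{22}^{-1}A_{21}=\nabla^2\varphi(\bar x)$. At $\alpha=0$ the last determinant thus has $n_1$ simple positive roots $t$, and these persist as well.

(ii) Let $l,r$ be any left and right eigenvectors of $A$. Put $\hat l=(\alpha l^x,-\eta l^v)$ and $\hat r=(r^x,r^y)$. Then

$$
l^\top b=\hat l^\top\nabla(F_1-F_2),\qquad l^\top Br=\hat l^\top\nabla^2(F_1-F_2)\,\hat r .
$$

If $\hat r=0$, the eigenvector equation makes $r^v$ an eigenvector of $f_{yy}$ in $\ker f_{xy}$. If $\hat l=0$, it does the same for $l^y$. Hence $\hat l$ and $\hat r$ are nonzero, and both expressions are nonzero linear functionals. For the second, test on the symmetric matrix $\hat l\hat r^\top+\hat r\hat l^\top$.

(iii) Under these hypotheses $y^*$ and $v^*$ are Lipschitz and $v^*$ is bounded; see [13] and [23, Section 3.2.1]. Along a trajectory put $e=y-y^*(x)$, $w=v-v^*(x)$ and $\dot x=-\alpha g$. With $C$ independent of $\alpha$, we have $\|g-\nabla\varphi(x)\|\le C(\|e\|+\|w\|)$ and

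$$
\begin{aligned}
\tfrac{d}{dt}\varphi(x)&\le-\alpha\|g\|^2+C\alpha\|g\|(\|e\|+\|w\|),\\
\tfrac12\tfrac{d}{dt}\|e\|^2&\le-\beta\mu\|e\|^2+C\alpha\|g\|\|e\|,\\
\tfrac12\tfrac{d}{dt}\|w\|^2&\le-\eta\mu\|w\|^2+C\|e\|\|w\|+C\alpha\|g\|\|w\|.
\end{aligned}
$$

Consider $V=\varphi+M\|e\|^2+\|w\|^2$, a weighted form of the Lyapunov function of [23]. It is coercive. Taking $M$ large and then $\alpha$ small gives $\dot V\le-c(\|g\|^2+\|e\|^2+\|w\|^2)$ for some $c>0$. The right side vanishes only at $\bar z$, so every trajectory converges to $\bar z$. ∎

## 3 Universality of L2O-gMOBA

In this section we prove the dichotomy. Assumption 2.1 is in force from now on.

### 3.1 Formulation in Eigencoordinates

An affine change of coordinates preserves the form (2). We may therefore assume that $\bar z=0$ and $A=\operatorname{diag}(a_1,\dots,a_N)$. Let $e_1,\dots,e_N$ be the standard basis, and write $T_\gamma=T_{\gamma,\bar\lambda}$. Then $T_\gamma(0)=0$ and $DT_\gamma(0)=I-\gamma A$. We use two elementary facts.

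**Short steps.** Let $\mathcal K\subset\mathcal B$ be compact and let $\mathcal O$ be a neighborhood of $0$. Then some power $T_\gamma^n$ with $\gamma\le1$ embeds a neighborhood of $\mathcal K$ in $\mathcal O$. Indeed, the flow attracts compact subsets of $\mathcal B$ uniformly, and Euler's method converges uniformly on bounded time intervals. For small $\gamma$, the map $T_\gamma$ is an embedding on a ball containing all the iterates.

**Long steps.** As $\gamma\to\infty$,

$$
\Theta_\gamma(u):=T_\gamma(u/\gamma)=u/\gamma-\gamma G(u/\gamma)\ \longrightarrow\ -Au\qquad\text{in }C^2\text{ on bounded sets}.\tag{3}
$$

Our networks shrink the input set to a very small neighborhood of $0$, evaluate a polynomial map at that scale, and magnify the result.

### 3.2 Expressivity Analysis

#### 3.2.1 Preliminary Results on Derivatives of Networks

The first lemma starts from the familiar fact that the step $1/a_j$ annihilates the $j$-th eigendirection.

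**Lemma 3.1.** *There is a smooth family of networks $Z_\Sigma$, indexed by the diagonal matrices with $\|\Sigma\|\le2$, such that $Z_\Sigma(0)=0$ and $DZ_\Sigma(0)=\Sigma$.*

*Proof.* The map $(\gamma_1,\dots,\gamma_N)\mapsto\prod_j(I-\gamma_jA)$ vanishes at $(1/a_1,\dots,1/a_N)$. Its $j$-th partial derivative there is $-A\prod_{l\ne j}(I-A/a_l)$, a nonzero multiple of $e_je_j^\top$. It is therefore a local diffeomorphism onto a neighborhood of $0$ in the diagonal matrices.

Fix $\gamma_0$ so large that this neighborhood contains $(I-\gamma_0A)^{-1}\Sigma$ whenever $\|\Sigma\|\le3$. Solve for $\gamma_1,\dots,\gamma_N$ and take $Z_\Sigma=T_{\gamma_0}\circ\dots\circ T_{\gamma_N}$. ∎

By composition, every diagonal matrix is the derivative at $0$ of a network fixing $0$. Varying the weights produces all other matrices.

**Lemma 3.2.** *The following networks exist.*

*(i) A smooth family $U_{c,M}$, indexed by a compact neighborhood of $(0,I)$ in $\mathbb R^N\times\mathbb R^{N\times N}$, with $U_{c,M}(0)=c$ and $DU_{c,M}(0)=M$.*

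*(ii) For each matrix $L$, a composition $P_L$ of networks $Z_\Sigma$ and $U_{0,M}$ with $P_L(0)=0$ and $DP_L(0)=L$.*

*(iii) For each $c\in\mathcal B$ and each matrix $L$, a network $W$ with $W(c)=0$ and $DW(c)=L$.*

*Proof.* Let $\gamma>0$ and $\rho_j=1-\gamma a_j$. For small $\sigma\in\mathbb R^{N+1}$, let $Y_\sigma$ have layers $t=0,\dots,N$ with step $\gamma$ and weights $\bar\lambda+\sigma_t(1,-1,0,\dots,0)$. The derivative of $\sigma\mapsto Y_\sigma(0)$ at $\sigma=0$ is

$$
\sigma\longmapsto\Big(-\gamma b_j\sum_{t=0}^N\sigma_t\rho_j^{N-t}\Big)_{j=1}^N.\tag{4}
$$

This map is onto, since the $b_j$ are nonzero and the $\rho_j$ are distinct. Its kernel is spanned by the vector $\hat\sigma$ defined by $\sum_t\hat\sigma_ts^{N-t}=\prod_j(s-\rho_j)$. In particular $\hat\sigma_0=1$.

The implicit function theorem gives a smooth curve $\sigma(\tau)=\tau\hat\sigma+O(\tau^2)$ with $Y_{\sigma(\tau)}(0)=0$. When this network is applied to $0$, the input of layer $t$ is $\tau c_t+O(\tau^2)$, where $c_0=0$ and $c_{t+1}=(I-\gamma A)c_t-\gamma\hat\sigma_tb$. Consequently,

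$$
X:=\frac{d}{d\tau}DY_{\sigma(\tau)}(0)\Big|_{\tau=0}=-\gamma\sum_{t=0}^N(I-\gamma A)^{N-t}\big(\hat\sigma_tB+D^2G(0)[c_t,\cdot]\big)(I-\gamma A)^t .
$$

Each entry $X_{jl}$ is a polynomial in $\gamma$. At $\gamma=1/a_l$, only $t=0$ contributes to column $l$. At that value $X_{jl}=-\gamma\rho_j^NB_{jl}\ne0$ for $j\ne l$. We can thus fix $\gamma$ so that $I-\gamma A$ is invertible and all off-diagonal entries of $X$ are nonzero.

Let $\mathcal V$ consist of the matrices $\frac d{d\tau}DW_\tau(0)|_{\tau=0}$, where $W_\tau$ is a smooth family of networks fixing $0$ and $DW_0(0)=I$. Composing families and rescaling $\tau$ shows that $\mathcal V$ is a linear space. By Lemma 3.1, it contains the diagonal matrices and $(I-\gamma A)^{-N-1}X$, and it is invariant under conjugation by invertible diagonal matrices.

Conjugation by $\operatorname{diag}(2^{2^j})_j$ multiplies $e_je_l^\top$ by $2^{2^j-2^l}$. For $j\ne l$ these eigenvalues are distinct and different from $1$. An invariant subspace contains the eigencomponents of its elements, so $\mathcal V=\mathbb R^{N\times N}$.

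Compose $N^2$ families that represent a basis of $\mathcal V$ and apply the inverse function theorem. This realizes all derivatives near $I$ by a smooth family of networks fixing $0$. By Lemma 3.1 the same holds near any invertible diagonal matrix.

Since (4) is onto, there is a smooth map $c\mapsto\sigma^c$ with $\sigma^0=0$ and $Y_{\sigma^c}(0)=c$. The matrix $DY_{\sigma^c}(0)^{-1}M$ is near $(I-\gamma A)^{-N-1}$. Precede $Y_{\sigma^c}$ by the network that fixes $0$ and has this derivative. This proves (i).

A neighborhood of $I$ generates, as a semigroup, all matrices of positive determinant. Every matrix is of the form $L_1\Sigma L_2$, where $L_1,L_2$ have positive determinant and $\Sigma$ is diagonal with entries in $\{0,\pm1\}$. This proves (ii).

For (iii), use short steps to move $c$ to a point $c'$ close to $0$. Since (4) is onto, $Y_\sigma(c')=0$ for some small $\sigma$. Both maps have invertible derivatives at the points in question, and (ii) corrects the derivative to $L$. ∎

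We now show that a nonlinearity anywhere in the problem can be detected at the origin.

**Lemma 3.3.** *If (1) is not quadratic, there is a network $W^*$ with $W^*(0)=0$, $DW^*(0)=I$ and $\langle e_1,D^2W^*(0)[e_2,e_2]\rangle\ne0$.*

*Proof.* Suppose that no such network exists. We show that (1) is quadratic.

*Step 1.* Let $W$ be a network with $W(0)=0$ and $DW(0)=I$. For invertible $L$, the second derivatives at $0$ of $P_{L^{-1}}\circ W\circ P_L$ and $P_{L^{-1}}\circ P_L$ differ by $L^{-1}D^2W(0)[L\cdot,L\cdot]$. Hence

$$
\langle e_1,L^{-1}D^2W(0)[Le_2,Le_2]\rangle=0 .
$$

If $e$ and $D^2W(0)[e,e]$ were linearly independent, we could take them as $Le_2$ and $Le_1$, and the left side would be $1$. Thus $D^2W(0)[e,e]\in\mathbb Re$ for all $e$.

*Step 2.* Let $W,W'$ be networks with $W(0)=W'(0)\in\mathcal B$ and with the same invertible derivative $L$ at $0$. Follow each by the network of Lemma 3.2(iii) with derivative $L^{-1}$. Applying Step 1 and subtracting gives

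$$
\big(D^2W(0)-D^2W'(0)\big)[e,e]\in\mathbb R\,Le\qquad\text{for all }e.\tag{5}
$$

*Step 3.* Fix $c\in\mathcal B$ and $\lambda\in\Delta^\circ$, and let $T=T_{s,\lambda}$. For all small $s>0$, we have $T(c)\in\mathcal B$, and $(0,A^{-1}DT(c)A)$ is interior to the index set of Lemma 3.2(i). By (3), for large $\gamma$ there are points $u_\gamma\to-A^{-1}c$ and $u'_\gamma\to-A^{-1}T(c)$ with $\Theta_\gamma(u_\gamma)=c$ and $\Theta_\gamma(u'_\gamma)=T(c)$. Put

$$
M_\gamma=D\Theta_\gamma(u'_\gamma)^{-1}\,DT(c)\,D\Theta_\gamma(u_\gamma)\ \longrightarrow\ A^{-1}DT(c)A,
$$

$$
W=T\circ T_\gamma\circ U_{u_\gamma/\gamma,\,I},\qquad W'=T_\gamma\circ U_{u'_\gamma/\gamma,\,M_\gamma}.
$$

These two networks satisfy the hypotheses of Step 2. By (3), in $C^2$ near $u=0$,

$$
W(u/\gamma)\to T(c-Au),\qquad W'(u/\gamma)\to T(c)-DT(c)Au .
$$

Linear dependence is preserved under limits. So (5) yields $D^2T(c)[e,e]\in\mathbb R\,DT(c)e$ for all $e$. Equivalently,

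$$
D^2G_\lambda(c)[e,e]\in\mathbb R\big(e-sDG_\lambda(c)e\big)\qquad\text{for all }e\text{ and all small }s>0.\tag{6}
$$

*Step 4.* If $D^2G_\lambda(c)\ne0$, the left side of (6) is nonzero for a dense set of $e$. Using two values of $s$, we see that each such $e$ is an eigenvector of $DG_\lambda(c)$. Therefore $DG_\lambda=\kappa(z)I$ on the open set $\{z\in\mathcal B:D^2G_\lambda(z)\ne0\}$. On that set, for any $l$ and any $j\ne l$,

$$
\partial_l\kappa=\partial_l\partial_j(G_\lambda)_j=\partial_j\partial_l(G_\lambda)_j=0 .
$$

The set is thus empty, and every $G_\lambda$ has zero second derivative on $\mathcal B$.

Finally, let $\mathcal B$ contain an open ball of finite radius centered at $0$. On its closure $G(z)=Az$, so $-G$ points strictly inward on its boundary. The open set $\mathcal B$ then contains the closed ball, and hence a larger ball. It follows that $\mathcal B=\mathbb R^N$. All the $G_\lambda$, and therefore all the $G_i$, are affine. ∎

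#### 3.2.2 Fundamental Rescaling Lemmas

In this part we assume that (1) is not quadratic. Let $\Gamma_0\ge1$ bound all the steps in $Z_\Sigma$, $U_{c,M}$ and $W^*$. Put $Z_-=Z_{I/2}$ and $Z_+=Z_{2I}$.

**Lemma 3.4.** *The following statements hold.*

*(i) For small $w$, we have $Z_+^k(2^{-k}w)=w+O(\|w\|^2)$, uniformly in $k$.*

*(ii) For each compact $\mathcal K\subset\mathcal B$, there are a smooth embedding $H$ of a neighborhood of $\mathcal K$ into $\mathbb R^N$ and networks $\mathrm{In}_k$ such that $2^k\,\mathrm{In}_k=H+O(2^{-k})$ on $\mathcal K$. They have $O(k)$ layers and steps at most $\Gamma_0$.*

*(iii) For each ball $\mathcal W$, there are a smooth map $J$, as close to the identity in $C^1(\mathcal W)$ as we wish, and networks $\mathrm{Out}_k$ such that $\mathrm{Out}_k(2^{-k}w)=J(w)+O(2^{-k})$ on $\mathcal W$. They have $O(k)$ layers and steps bounded independently of $k$.*

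*Proof.* Put $g_j(u)=2^{j+1}Z_-(2^{-j}u)$ and $\tilde g_j(u)=2^{j-1}Z_+(2^{-j}u)$. Then

$$
2^kZ_-^k=g_{k-1}\circ\dots\circ g_0,\qquad Z_+^k(2^{-k}\,\cdot)=\tilde g_1\circ\dots\circ\tilde g_k .
$$

On the unit ball, $g_j$ and $\tilde g_j$ move a point $u$ by at most $C2^{-j}\|u\|^2$. For every $n$, their $C^n$ distance from the identity is $O(2^{-j})$. These bounds are summable. Hence, on a small ball $\mathcal O$ about $0$, all partial compositions stay in the unit ball. By the chain rule and induction on the order, their derivatives of each order are bounded uniformly in $k$. The bound on second derivatives gives (i).

Replacing $k$ by $k+1$ changes either composition by $O(2^{-k})$. They therefore converge at this rate to smooth maps $h$ and $\psi$, respectively. Both limits fix $0$ and have derivative $I$ there. Shrink $\mathcal O$ so that $h$ is an embedding.

For (ii), let $T_\gamma^n$ embed a neighborhood of $\mathcal K$ in $\mathcal O$ by short steps. Take $\mathrm{In}_k=Z_-^k\circ T_\gamma^n$ and $H=h\circ T_\gamma^n$.

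For (iii), take $\mathrm{Out}_k=T_\Gamma\circ Z_+^k\circ P_{-A^{-1}/\Gamma}$ with $\Gamma$ large and fixed. Then

$$
J(w)=\Theta_\Gamma\big(\Gamma\psi(-A^{-1}w/\Gamma)\big),
$$

which tends to the identity in $C^1(\mathcal W)$ as $\Gamma\to\infty$, by (3). ∎

We will use (iii) with the following consequence of the contraction principle. Suppose that $\|J-\mathrm{id}\|\le\frac12$ and $\|DJ-I\|\le\frac12$ on the ball of radius $R+2$ about $0$. Then $J$ is $\frac32$-Lipschitz there. It also has a smooth right inverse $J^{-1}$ on the open ball of radius $R+\frac12$, with values in the ball of radius $R+1$.

**Definition 3.5.** A polynomial map $\Psi:\mathbb R^N\to\mathbb R^N$ is a *gate* if, for $\delta=2^{-k}$ and all large $k$, there are networks $W_\delta$ with

$$
\delta^{-1}W_\delta(\delta u)=\Psi(u)+O(\delta^{1/2})\qquad\text{uniformly on bounded sets}.
$$

We require such networks of each of two types:

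- *bounded steps:* $O(k)$ layers, and steps at most $\Gamma_0$;
- *long steps:* $O(1)$ layers, and steps $O(1/\delta)$.

A composition of gates is a gate, because polynomial maps are locally Lipschitz. We write $u_j\mathrel{+}=p$ for the map that adds $p$ to coordinate $j$ and fixes the others.

**Proposition 3.6.** *All affine maps are gates. So are the shears $u\mapsto u+\langle w,u\rangle^ne$ with $\langle w,e\rangle=0$, and the maps $u_j\mathrel{+}=p$ with $p$ a polynomial in the other coordinates.*

*Proof.* The linear map $L$ is realized by $P_L$, and translation by $c$ is realized by $U_{\delta c,I}$. In both cases the error is $O(\delta)$. For translations, it is uniform over bounded sets of $c$.

The main step is to obtain $u_1\mathrel{+}=\kappa u_2^2$ with $\kappa\ne0$. For an exponent vector $s$, use the coordinates $z_j=\delta^{s_j}u_j$. In the following sequence of exponent vectors, the third entry stands for all of $s_3,\dots,s_N$:

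$$
(1,1,1)\to(\tfrac32,1,\tfrac32)\to(2,1,\tfrac32)\to(2,1,\tfrac32)\to(2,\tfrac32,\tfrac32)\to(2,2,2).
$$

At the third arrow, apply either $W^*$ or no layer at all. At every other arrow $s\to s'$, apply $Z_\Sigma$ with $\Sigma=\operatorname{diag}(\delta^{s'_j-s_j})$. By Taylor's formula, each arrow acts in the scaled coordinates as

$$
u_j\longmapsto u_j+\sum_{i,l}q_{jil}\,\delta^{\,s_i+s_l-s'_j}\,u_iu_l+O(\delta).
$$

The remainder is $O(\delta)$ because all exponents lie in $[1,2]$. The numbers $q_{jil}$ are the second-order Taylor coefficients of the network used. Since $Z_\Sigma$ is a smooth family, they converge at rate $O(\delta^{1/2})$ as $\delta\to0$.

The exponent $s_i+s_l-s'_j$ is zero for $(j,i,l)=(1,2,2)$ at the second, third and fourth arrows. In every other case it is at least $\frac12$. The five arrows together therefore act as $u_1\mathrel{+}=\kappa u_2^2$, with error $O(\delta^{1/2})$. The two choices at the third arrow give values of $\kappa$ that differ by $\frac12\langle e_1,D^2W^*(0)[e_2,e_2]\rangle$. By Lemma 3.3, at least one value is nonzero.

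It remains to return from scale $\delta^2$ to scale $\delta$. Each of the networks

$$
Z_+^k\qquad\text{and}\qquad P_{-A^{-1}}\circ T_{1/\delta}
$$

maps $\delta^2u$ to $\delta u+O(\delta^2)$. For the first this is Lemma 3.4(i), and for the second it is Taylor's formula. They give the two types in Definition 3.5.

Linear conjugation now gives all shears with $n=2$. Polarization gives $u_1\mathrel{+}=\pm u_2u_3$. Applying in order

$$
u_3\mathrel{+}=u_2^n,\qquad u_1\mathrel{+}=u_2u_3,\qquad u_3\mathrel{+}=-u_2^n,\qquad u_1\mathrel{+}=-u_2u_3
$$

has the net effect $u_1\mathrel{+}=u_2^{n+1}$. All shears follow by induction and conjugation. The last assertion holds because powers of linear forms span the polynomials. ∎

#### 3.2.3 Universal Approximation

**Theorem 3.7.** *Under Assumption 2.1, the following statements are equivalent.*

*(i) Problem (1) is not quadratic.*

*(ii) For every Borel probability measure $\nu$ on $\mathcal B$, every Borel map $S:\mathcal B\to\mathbb R^N$ and every $\varepsilon>0$, some network $W$ satisfies*

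$$
\nu\{z:\|W(z)-S(z)\|>\varepsilon\}<\varepsilon .
$$

*If they hold and $\|S\|\le R$, the steps of $W$ can be bounded by a constant that depends only on $R$ and the fields $G_i$.*

*Proof.* If (1) is quadratic, every network is affine. Then (ii) fails for the uniform measure on three collinear points of $\mathcal B$.

Suppose that (1) is not quadratic, and let $\varepsilon\le1$. By truncation it is enough to treat $\|S\|\le R$. By Lusin's theorem, $S$ is continuous on a compact set $\mathcal K\subset\mathcal B$ with $\nu(\mathcal K)>1-\varepsilon/2$. Take $H$ from Lemma 3.4(ii). Take $J$ from Lemma 3.4(iii), within $\frac12$ of the identity in $C^1$ on the ball of radius $R+2$. The map $\tilde S=J^{-1}\circ S\circ H^{-1}$ is uniformly continuous on $H(\mathcal K)$.

Choose a fine cubical grid whose hyperplanes are null for the image of $\nu|_{\mathcal K}$ under $H$. Shrink all its cubes about their centers by a common factor close to $1$. This gives finitely many disjoint closed cubes $Q_i$ and points $w_i$ with the following properties:

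- the set $\mathcal K'=\{z\in\mathcal K:H(z)\in\bigcup_iQ_i\}$ has measure greater than $1-\varepsilon$;
- $\|\tilde S-w_i\|\le\varepsilon/4$ on $Q_i\cap H(\mathcal K)$;
- the second coordinates $w_{i,2}$ are distinct.

The following operations map each $Q_i$ to $w_i$.

1. The projections of two cubes on the coordinates $2,\dots,N$ are equal or disjoint. Add to $u_1$ a continuous function of these coordinates that is constant on each projection. Choose the constants so that the cubes then project to disjoint intervals $I_i$ on the first axis.
2. Set $u_2,\dots,u_N$ to zero. For each $j\ge2$, add to $u_j$ a continuous function of $u_1$ that equals $w_{i,j}$ on $I_i$.
3. Set $u_1$ to zero. Add to it a continuous function of $u_2$ that equals $w_{i,1}$ at $w_{i,2}$.

Approximate these continuous functions by polynomials, locally uniformly. By Proposition 3.6 we obtain a gate $\Psi$ with $\|\Psi-w_i\|\le\varepsilon/4$ on every $Q_i$. Thus $\|J\circ\Psi\circ H-S\|\le3\varepsilon/4$ on $\mathcal K'$.

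Let $W_\delta$ realize $\Psi$ with bounded steps. Then $\mathrm{Out}_k\circ W_{2^{-k}}\circ\mathrm{In}_k$ converges to $J\circ\Psi\circ H$ uniformly on $\mathcal K'$, and (ii) follows. Only the last step can exceed $\Gamma_0$, and it was chosen in terms of $R$. ∎

Write $x_W(z)$ for the $x$-block of $W(z)$ in the original coordinates.

**Corollary 3.8.** *Suppose that Assumption 2.1 holds with $\mathcal B=\mathbb R^N$ and that the Pareto set $\mathcal P$ of (1) is nonempty and bounded. Let $z^0$ be a nonconstant Gaussian vector.*

*(i) Let (1) be non-quadratic. Every probability measure carried by $\mathcal P$ is a weak limit of laws of $x_W(z^0)$, for networks with uniformly bounded steps. Moreover, for each $k$, the iterate $x^k$ of gMOBA started at $z^0$ is a limit in probability of outputs $x_W(z^0)$.*

*(ii) Let (1) be quadratic. If $\operatorname{dist}(x_{W_n}(z^0),\mathcal P)\to0$ in probability, then $\operatorname{Cov}(x_{W_n}(z^0))\to0$.*

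*Proof.* The law of $z^0$ has no atoms, so every probability measure is its image under a Borel map. For a measure carried by $\mathcal P$, this map can be taken bounded. The iterates of gMOBA are continuous functions of the initial point. Thus (i) follows from Theorem 3.7.

In (ii) the outputs are Gaussian. Let $\mathcal P$ lie in the ball of radius $R$ about the origin. A Gaussian vector with variance at least $\sigma^2$ in some direction has norm greater than $R+1$ with probability at least $\mathbb P(|\mathcal N(0,\sigma^2)|>R+1)>0$. This proves the claim. ∎

Part (ii) is consistent with the experiments of [23], where the network only supplies a warm start for gMOBA.

**Remark 3.9.** The proof of Theorem 3.7 uses only the form (2), Assumption 2.1 and $N\ge3$. It holds for arbitrary smooth vector fields, with "quadratic" meaning that all the $G_i$ are affine. The choice $G_i=\nabla F_i$ gives the dichotomy for unrolled weighted-sum gradient descent.

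**Remark 3.10.** Arbitrarily short steps do not suffice in general. Take a quadratic problem with $m=2$ that satisfies Assumption 2.1. Scale down $F_1-F_2$ with $G$ fixed, and add to $F_1$ a small bump supported away from $(\bar x,\bar y)$. The new problem is non-quadratic and satisfies the assumption. We can arrange that $\|DG_\lambda-A\|\le\frac12\min_ja_j$ everywhere, in eigencoordinates. Every layer with $\gamma\le1/\max_ja_j$ is then a contraction.

## 4 Optimal Depth

We now turn to uniform approximation. Assume that (1) is not quadratic and that

$$
1\le d\le2n_2-2 .
$$

Let $Q=[-1,1]^d$, and let $\iota:\mathbb R^d\to\mathbb R^N$ be an injective affine map with $\iota(Q)\subset\mathcal B$. For instance, when $n_1=n_2\ge2$, the point $x^0$ may range over a cube while $y^0$ and $v^0$ are fixed.

For an integer $r\ge1$, let $\mathcal F_r$ be the set of $C^r$ maps $S:\mathbb R^d\to\mathbb R^{n_1}$ whose partial derivatives of orders $0,\dots,r$ have norm at most $1$. We give it the $C^r$ topology and put

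$$
\operatorname{err}(W,S)=\max_{\xi\in Q}\|x_W(\iota(\xi))-S(\xi)\|.
$$

### 4.1 Straightening the Input

Take $H$ from Lemma 3.4(ii) with $\mathcal K=\iota(Q)$. The set $H(\iota(Q))$ is curved. We flatten it with one fixed gate, which frees $N-d$ coordinates for computation. The first lemma is the real form of a lemma of Andersén [2].

**Lemma 4.1.** *Every divergence-free polynomial vector field on $\mathbb R^N$ is a finite sum of fields $\langle w,u\rangle^ne$ with $\langle w,e\rangle=0$.*

*Proof.* It suffices to treat homogeneous fields of degree $n\ge1$. Let $\Lambda$ be a linear functional on these fields that vanishes on the listed ones. Define a homogeneous polynomial map $q$ by $\langle q(w),e\rangle=\Lambda(\langle w,\cdot\rangle^ne)$. Then $w_iq_j=w_jq_i$ for all $i,j$. Hence $q(w)=\rho(w)w$ for a homogeneous polynomial $\rho$ of degree $n-1$.

There is a linear functional $\Lambda'$ on the forms of degree $n-1$ with $\Lambda'(\langle w,\cdot\rangle^{n-1})=\rho(w)/n$. The functionals $\Lambda$ and $\Lambda'\circ\operatorname{div}$ agree on all fields $\langle w,\cdot\rangle^ne$ with arbitrary $w,e$, and these fields span. So $\Lambda$ vanishes on every divergence-free field, which proves the lemma. ∎

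**Lemma 4.2.** *There is a gate $\Psi_0$ such that $\Psi_0\circ H\circ\iota=(\phi,0)$ near $Q$, where $\phi$ is a diffeomorphism from a neighborhood of $Q$ onto an open subset of $(-\frac12,\frac12)^d$.*

*Proof.* We follow the isotopy method of [12]. Extend $\iota$ to an affine bijection of $\mathbb R^N=\mathbb R^d\times\mathbb R^{N-d}$. Then $H\circ\iota$ embeds an open box containing $Q\times\{0\}$. The map

$$
\Xi(u)=\Big(u_1,\dots,u_{N-1},\int_0^{u_N}\det D(H\circ\iota)(u_1,\dots,u_{N-1},t)\,dt\Big)
$$

is an embedding with the same Jacobian determinant, and it fixes the points with $u_N=0$. Hence $\theta=H\circ\iota\circ\Xi^{-1}$ is an embedding with Jacobian determinant $1$ on a smaller open box $\Omega\supset Q\times\{0\}$. Since $d<N$, it agrees with $H\circ\iota$ on $\Omega\cap(\mathbb R^d\times\{0\})$. After composing with an affine map, which is a gate, we may assume that $\theta(0)=0$ and $D\theta(0)=I$.

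The maps $\theta_t(u)=\theta(tu)/t$ form a smooth volume-preserving isotopy from $\theta_0=\mathrm{id}$ to $\theta_1=\theta$. Its velocity field $X_t$ is divergence-free on $\theta_t(\Omega)$. The Poincaré lemma, applied on the convex set $\Omega$, gives $(N-2)$-forms $\omega_t$ on $\theta_t(\Omega)$, smooth in $t$, such that $d\omega_t$ is the contraction of $X_t$ with the volume form.

Let $\Omega_0\subset\Omega$ be a compact box whose interior contains $Q\times\{0\}$. Cut off $\omega_t$ outside a neighborhood of $\theta_t(\Omega_0)$. Then approximate its coefficients in $C^2$, on a large ball, by polynomials in $(t,u)$. Taking exterior derivatives gives divergence-free polynomial fields that are $C^1$-close to $X_t$ near $\theta_t(\Omega_0)$. Their flow from time $1$ to time $0$ is $C^1$-close to $\theta^{-1}$ on $\theta(\Omega_0)$.

By Lemma 4.1, these fields are combinations of finitely many fields whose flows are shears, with coefficients polynomial in $t$. The Lie–Trotter splitting of such a system converges in $C^1$, as one sees by applying it together with the variational equation. So there is a gate $\Psi$ with $\|D(\Psi\circ\theta)-I\|\le\frac12$ on $\Omega_0$.

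Restrict $\Psi\circ\theta$ to $\mathbb R^d\times\{0\}$ and project on the first $d$ coordinates. The derivative of the resulting map is within $\frac12$ of the identity on a convex neighborhood of $Q$, so the map is an embedding. A linear scaling completes the construction. ∎

### 4.2 Upper and Lower Bounds

**Theorem 4.3.** *Suppose that Assumption 2.1 holds, that (1) is not quadratic, and that $d,\iota,r$ are as above. There are constants $C,c>0$, depending only on the fields $G_i$ and on $\iota,r$, with the following properties for every $\varepsilon\in(0,\frac12]$.*

*(i) For each $S\in\mathcal F_r$, some network with at most $C\varepsilon^{-d/r}$ layers and steps at most $\varepsilon^{-C}$ satisfies $\operatorname{err}(W,S)\le\varepsilon$.*

*(ii) The same accuracy is attained with at most $C\varepsilon^{-d/r}\log(1/\varepsilon)$ layers and steps at most $C$.*

*(iii) In both cases the depth is independent of $S$, and the parameters depend continuously on $S$. Conversely, if a continuous choice of networks of depth $K\ge1$ has error at most $\varepsilon$ on all of $\mathcal F_r$, then $K\ge c\,\varepsilon^{-d/r}$.*

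*Proof.* The constant $C$ may increase from line to line.

*Step 1: reduction to a polynomial.* In eigencoordinates, the $x$-block of a point $z$ is $\bar x+\pi z$ for a surjective linear map $\pi$. Let $\pi^+$ be a linear right inverse of $\pi$, and put $R=\|\bar x\|+1$. Apply Lemma 3.4(iii) on a sufficiently large ball, so that $J_0=\pi\circ J\circ\pi^+$ is within $\frac12$ of the identity in $C^1$ on the ball of radius $R+2$.

Fix a smooth cutoff $\zeta$ that equals $1$ on $\phi(Q)$ and has compact support in the image of $\phi$. Then

$$
\tilde S=\zeta\cdot J_0^{-1}\circ(S\circ\phi^{-1}-\bar x)
$$

has $C^r$ norm at most $C$ on $[-1,1]^d$.

We use Jackson's theorem [17] in the following form. There are continuous linear operators that send a function $g$ on $[-1,1]^d$ to a polynomial of degree at most $\ell$ in each variable, with uniform error at most $C\ell^{-r}\|g\|_{C^r}$. Take $\ell=\lceil C\varepsilon^{-1/r}\rceil\ge2$, so that the resulting polynomial map $p$ satisfies $\|p-\tilde S\|_\infty\le\varepsilon/2$. Then

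$$
\|\bar x+J_0(p(\phi(\xi)))-S(\xi)\|\le\tfrac34\varepsilon\qquad(\xi\in Q).\tag{7}
$$

Let $\chi_n$ be the Chebyshev polynomials of the second kind, given by $\chi_{-1}=0$, $\chi_0=1$ and $\chi_{n+1}(t)=2t\chi_n(t)-\chi_{n-1}(t)$. They satisfy $|\chi_n|\le n+1$ on $[-1,1]$ and are orthonormal for the semicircle probability measure. Hence

$$
p(u)=\sum_{\nu\in\{0,\dots,\ell\}^d}c_\nu\prod_{i=1}^d\chi_{\nu_i}(u_i),\qquad\|c_\nu\|\le C,
$$

and the coefficients $c_\nu\in\mathbb R^{n_1}$ depend continuously on $S$.

*Step 2: evaluation by gates.* Since $d+n_1+2\le N$, we can reserve coordinates $u\in\mathbb R^d$ for the input, $o\in\mathbb R^{n_1}$ for the output, and two further coordinates $s,t$. The map

$$
R_i:(s,t)\longmapsto(2u_is-t,\ s)
$$

is a gate by Proposition 3.6. Its $n$-th power sends $(s,0)$ to $(\chi_n(u_i)s,\chi_{n-1}(u_i)s)$. For $|u_i|\le1$, all matrix entries of this power are at most $n+1$ in absolute value.

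Let $\kappa=2^{-l}\le1$, with $l$ to be chosen. Start from $o=0$ and $s=t=0$. For every $j\le n_1$ and every $(\nu_2,\dots,\nu_d)$, carry out the following round.

1. For $\nu_1=\ell,\dots,0$, apply $R_1$ and then add $\kappa c_{\nu,j}$ to $s$.
2. For $i=2,\dots,d$, set $t=0$ and then apply $R_i$ exactly $\nu_i$ times.
3. Add $s$ to $o_j$, and set $s=t=0$.

The first instruction is Clenshaw's recurrence, and it leaves $s=\kappa\sum_{\nu_1}c_{\nu,j}\chi_{\nu_1}(u_1)$. The second multiplies this by $\prod_{i\ge2}\chi_{\nu_i}(u_i)$. After all rounds, $o=\kappa p(u)$. The number of gates is $M=O(\ell^d)$.

*Step 3: stability.* Any string of consecutive gates in this program fixes $u$. It acts on the remaining coordinates $w$ by $w\mapsto L(u)w+\kappa g(u)$, for a matrix $L(u)$ and a vector $g(u)$. The coordinates $s,t$ are cleared after every round, so the contributions of different rounds add. The entries of $L$ and $g$ are therefore polynomials of degree at most $\ell+1$ in each variable, bounded by $\ell^C$ on $[-1,1]^d$.

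Markov's inequality states that $\|q'\|_\infty\le n^2\|q\|_\infty$ on $[-1,1]$ for polynomials of degree at most $n$. It follows that every such string is $\ell^C$-Lipschitz on $[-1,1]^N$. Choose $l=O(\log\ell)$, independently of $S$, so that the exact computation from $(\phi(\xi),0)$ stays in $[-\frac12,\frac12]^N$ for all $\xi\in Q$.

Let $\delta=2^{-k}$. Apply $\mathrm{In}_k$, then the network for $\Psi_0$, and then the networks for the $M$ gates. After the first two, the state divided by $\delta$ is $(\phi(\xi),0)+O(\delta^{1/2})$. Each subsequent gate belongs to a fixed finite list or is a translation by a bounded vector. Its network thus makes an error of at most $C\delta^{1/2}$ on $[-1,1]^N$.

Propagate each error through the exact gates that follow it, and sum. By induction on the number of gates, the computed state stays in $[-1,1]^N$ and differs from the exact state by at most $C(M+1)\ell^C\delta^{1/2}$, provided that this quantity is at most $\frac12$.

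*Step 4: the output.* Apply the linear gate that maps the state to $\pi^+o$. The actual state is now

$$
2^{-k-l}\Big(\pi^+p(\phi(\xi))+O(\ell^C\delta^{1/2})\Big).
$$

Finish with $\mathrm{Out}_{k+l}$. The resulting network satisfies

$$
x_W(\iota(\xi))=\bar x+J_0(p(\phi(\xi)))+O(\ell^C\delta^{1/2}).
$$

Some $k=O(\log(1/\varepsilon))$ meets the proviso of Step 3 and makes the last term at most $\varepsilon/4$. With (7), this gives $\operatorname{err}(W,S)\le\varepsilon$.

With long steps, the depth is $O(M+k+l)$ and the steps are $O(2^k)$. With bounded steps, the depth is $O(Mk+l)$. This proves (i) and (ii). Only the translation networks $U_{\delta c,I}$ depend on $S$, and they do so continuously.

*Step 5: the lower bound.* This is the argument of [9]. Divide $Q$ into $n^d$ equal cubes. In the $j$-th cube place a rescaled copy $S_j$ of a fixed smooth bump, of height $c'n^{-r}$. For a small constant $c'>0$, the map $S_a=\sum_ja_jS_j$ belongs to $\mathcal F_r$ whenever $\|a\|_\infty=1$.

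A network of depth $K$ has $mK$ real parameters. If $mK<n^d$, the Borsuk–Ulam theorem gives an $a$ for which $S_a$ and $S_{-a}$ receive the same network. Their uniform distance on $Q$ is $2c'n^{-r}$, so $\varepsilon\ge c'n^{-r}$. Taking $n=\lfloor(mK)^{1/d}\rfloor+1$ gives $K\ge c\,\varepsilon^{-d/r}$. ∎

## 5 Conclusion

Under Assumption 2.1, replacing the multipliers of gMOBA by learned constants costs no approximation power unless the problem is quadratic. Positive step sizes and objective weights alone give a universal approximator, and they attain the optimal parameter count for continuous approximation of smooth maps. Quadratic test problems therefore exhibit the one case in which the architecture is restricted to affine maps. Our constants depend on the dimension and on the spectral gaps of $A$, and we have not estimated them. It remains open whether the logarithm in Theorem 4.3(ii) is necessary, and what should replace Assumption 2.1(a) when $A$ has non-real eigenvalues.

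## References

[1] A. Agrachev, A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.

[2] E. Andersén. Volume-preserving automorphisms of $\mathbb C^n$. Complex Variables Theory Appl., 1990, 14: 223–235.

[3] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput., 1992, 21: 54–58.

[4] C. Brauer, N. Breustedt, T. de Wolff, D. A. Lorenz. Learning variational models with unrolling and bilevel optimization. arXiv:2209.12651.

[5] J. Cheng, Q. Li, T. Lin, Z. Shen. Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015.

[6] J. Cheng, Q. Li, T. Lin, Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363.

[7] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. SIAM J. Math. Data Sci., 2020, 2: 901–919.

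[8] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[9] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989, 63: 469–478.

[10] Y. Duan, Y. Cai. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903.

[11] C. Finn, S. Levine. Meta-learning and universality: deep representations and gradient descent can approximate any learning algorithm. arXiv:1710.11622.

[12] F. Forstnerič, J.-P. Rosay. Approximation of biholomorphic mappings by automorphisms of $\mathbb C^n$. Invent. Math., 1993, 112: 323–349.

[13] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[14] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[15] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993, 6: 861–867.

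[16] Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. J. Eur. Math. Soc., 2023, 25: 1671–1709.

[17] G. G. Lorentz. Approximation of Functions. Holt, Rinehart and Winston, 1966.

[18] J. Milnor. Dynamics in One Complex Variable, 3rd ed. Princeton University Press, 2006.

[19] Multi-objective bilevel learning. arXiv:2511.07824.

[20] R. Sambharya, G. Hall, B. Amos, B. Stellato. Learning to warm-start fixed-point optimization algorithms. arXiv:2309.07835.

[21] Universal approximation by neural flows with separation structure. arXiv:2612.39034.

[22] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664.

[23] X. Yang, W. Yao, H. Yin, S. Zeng, J. Zhang. Gradient-based algorithms for multi-objective bi-level optimization. Sci. China Math., 2024, 67: 1419–1438.

[24] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017, 94: 103–114.
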